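# A posteriori error bounds for the proximal algorithm in mixed equilibrium problems, and their sharpness for slowly growing steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal algorithm for a monotone mixed equilibrium problem in a Hilbert space is the implicit Euler scheme of a nonexpansive flow. We ask how far an iterate can be from this flow, given upper bounds on the lengths of the computed increments. Under a growth condition on the step sizes, which admits bounded and power-law sequences, we determine the worst case up to a constant factor. For a constant step size and nonincreasing bounds $d_n>0$, it is of order $\sum_n d_n/\sqrt{n+1}$. The upper estimate holds for all maximal monotone operators and all step sizes. The lower estimate is attained by Lipschitz monotone equations in $\ell^2$, and it fails for the step sizes $2^n$.

Consequently, after $N$ steps of equal size, the square root of the sum of the squared increments controls the error only up to a factor of exact order $\sqrt{\log N}$. This factor is absent for bounded linear operators. We also give a computable bound which, for a constant step size, is of first order whenever the discrete velocities have bounded size and variation.

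**MSC:** 47H05; 47H20; 47J25; 65J08; 90C33

**Keywords:** mixed equilibrium problem; proximal algorithm; implicit Euler scheme; a posteriori error bound

## 1 Introduction

In what follows, $K$ denotes a nonempty closed convex set in a real Hilbert space $H$. Given $F:K\times K\to\mathbb R$ and $\varphi:K\to\mathbb R\cup\{+\infty\}$, the *mixed equilibrium problem* (MEP) asks for a point $x\in K$ with

$$F(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in K.\tag{1.1}$$

The choice $\varphi\equiv0$ gives the equilibrium problem of Blum and Oettli [1], and $F\equiv0$ gives the minimization problem. Taking $\varphi\equiv0$ and $F(x,y)=\langle Tx,y-x\rangle$ gives a variational inequality, which for $K=H$ is the equation $Tx=0$.

Proximal methods for equilibrium problems were developed by Moudafi [2] and by Combettes and Hirstoaga [3]. Song and Zhang [4] treated anchored and relaxed versions for (1.1). For the plain proximal algorithm on a solvable problem, they proved that $\sum_n\|x_{n+1}-x_n\|^2<\infty$ for all step sizes [4, Theorem 5.6]. This raises the question of what the numbers $\|x_{n+1}-x_n\|$ control.

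The proximal algorithm discretizes a flow, and the distance between the two has been studied for a long time. Passty [5] and Güler [6] used it to transfer convergence properties; see the survey [7]. The basic a priori bounds, of order $1/2$ in the step size, are due to Crandall and Liggett [8] and Kobayashi [9]. Recent versions appear in [10, 11]. Rulla [12] obtained order $1$ for subdifferentials. The closest work to ours concerns *a posteriori* bounds, which use only computed quantities. Nochetto, Savaré and Verdi [13] gave such bounds of optimal order for subdifferentials and angle-bounded operators. Nochetto and Savaré [14] gave bounds of order $1/2$ for general accretive operators.

Optimality in those papers refers to the order in the step size. Our aim is a bound that is optimal for *each* prescribed sequence of bounds on the increments. We use the usual assumptions.

**Condition 1.1** The function $\varphi$ is proper, convex and lower semicontinuous, and for all $x,y,z\in K$:

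- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Algorithm P** Given $x_0$ and step sizes $r_0,\dots,r_{N-1}>0$, determine $x_{n+1}\in K$ from

$$F(x_{n+1},y)+\varphi(y)-\varphi(x_{n+1})+\frac1{r_n}\langle y-x_{n+1},x_{n+1}-x_n\rangle\ge0,\qquad\forall y\in K.\tag{1.2}$$

Let $S(t)$ be the flow of the problem, defined in Section 2, and let $x_0$ lie in its domain. Put

$$t_n=\sum_{k<n}r_k,\qquad \sigma_n=\Big(\sum_{k<n}r_k^2\Big)^{1/2},\qquad v_n=\frac{x_n-x_{n+1}}{r_n},\qquad e_N=\|x_N-S(t_N)x_0\|.$$

The speeds $\|v_n\|$ are always nonincreasing. For $w_0\ge\dots\ge w_{N-1}>0$, define

$$\mathcal E(w)=\sum_{n<N}w_n(\sigma_{n+1}-\sigma_n).$$

Our main result is the two-sided estimate

$$c\,\mathcal E(w)\le\sup\{e_N:\ \|v_n\|\le w_n\text{ for all }n<N\}\le9\,\mathcal E(w).\tag{1.3}$$

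The supremum runs over all Hilbert spaces, all problems satisfying Condition 1.1 and all admissible $x_0$. The upper estimate needs no assumption on the steps. For the lower estimate we assume

$$\text{(C)}\qquad r_n\Big(1+\log\frac{\sigma_{n+1}}{r_0}\Big)^3\le\Lambda\,\sigma_{n+1},\qquad 0\le n<N,$$

and $c>0$ depends only on $\Lambda$. If $r_n\le Dr_0$ for all $n$, then (C) holds with $\Lambda=4D$. If $r_n=r_0(n+1)^p$, it holds with $\Lambda$ depending only on $p$.

The upper estimate in (1.3) can also be obtained by restarting Kobayashi's inequality at suitable times. The main work is the lower estimate. It shows that errors created at different scales can add up linearly, even in a Hilbert space. Like Genel and Lindenstrauss [15], we prescribe trajectories first and obtain an operator by extension.

Section 2 collects preliminary facts. Sections 3 and 4 prove the upper and lower bounds. Section 5 finds the logarithmic factor for the sum of squared increments, treats linear problems, and shows that (C) cannot be omitted.

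## 2 Preliminaries and basic results

**Lemma 2.1** ([4, Lemma 2.2]) *Under Condition 1.1, for every $x\in H$ and $r>0$ there is exactly one $z\in K$, necessarily with $\varphi(z)<\infty$, such that*

$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in K.$$

Following the usual correspondence (see [16]), for $z\in K$ with $\varphi(z)<\infty$ set

$$Az=\{v\in H:\ F(z,y)+\varphi(y)-\varphi(z)\ge\langle v,y-z\rangle\ \ \forall y\in K\},$$

and set $Az=\emptyset$ otherwise. By (A2), $A$ is monotone. By Lemma 2.1 and Minty's theorem it is maximal monotone. Its zeros are the solutions of (1.1).

With $J_r=(I+rA)^{-1}$, Algorithm P reads $x_{n+1}=J_{r_n}x_n$, that is, $v_n\in Ax_{n+1}$. We use this form for any maximal monotone $A$. A Lipschitz monotone mapping $T:H\to H$ defines a problem satisfying Condition 1.1, with $A=T$.

For $n\ge1$, monotonicity gives $r_n\langle v_n,v_{n-1}-v_n\rangle=\langle v_n-v_{n-1},x_{n+1}-x_n\rangle\ge0$. Hence both terms on the right of

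$$\|v_{n-1}\|^2-\|v_n\|^2=\|v_n-v_{n-1}\|^2+2\langle v_n,v_{n-1}-v_n\rangle\tag{2.1}$$

are nonnegative.

**Lemma 2.2** (Brézis [17, Chapter III]) *A maximal monotone operator $A$ generates a semigroup $S(t)$ of nonexpansive mappings on $\overline{\operatorname{dom}A}$. If $x\in\operatorname{dom}A$, then $Y(t)=S(t)x$ is Lipschitz and $-Y'\in AY$ almost everywhere. For any $x\in\overline{\operatorname{dom}A}$, any $v\in Au$ and $s\le t$,*

$$\|Y(t)-u\|^2\le\|Y(s)-u\|^2+2\int_s^t\langle v,u-Y(\tau)\rangle\,d\tau,\tag{2.2}$$

$$\|Y(t)-u\|\le\|Y(s)-u\|+(t-s)\|v\|.\tag{2.3}$$

**Lemma 2.3** *Let $f\ge0$ be absolutely continuous on $[0,\tau]$ with $\frac12f'\le a\sqrt f+b$ almost everywhere, where $a,b\ge0$ are integrable. Then*

$$\sqrt{f(\tau)}\le\Big(f(0)+2\int_0^\tau b\Big)^{1/2}+\int_0^\tau a.$$

*Proof* For $\delta>0$, the function $G(t)=\delta+f(0)+2\int_0^\tau b+2\int_0^ta\sqrt f$ majorizes $f$. Thus $(\sqrt G)'\le a$. Integrate and let $\delta\to0$. $\square$

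The next lemma turns a monotone set of data into an equation.

**Lemma 2.4** *Let $\Gamma\subset H\times H$ be monotone and contain a pair $(p,0)$. Let $x_0,\dots,x_N$ satisfy $(x_{n+1},(x_n-x_{n+1})/r_n)\in\Gamma$ for $n<N$. Let $Y:[0,t_N]\to H$ be Lipschitz and $g$ be bounded and measurable, with $(Y,-Y'+g)\in\Gamma$ almost everywhere.*

*Then for each $\eta>0$ there is a Lipschitz monotone $T:H\to H$ with $Tp=0$ whose proximal iterates $\tilde x_n$ from $x_0$ and whose flow $\tilde S$ satisfy*

$$\max_{n\le N}\|\tilde x_n-x_n\|\le\eta,\qquad\|\tilde S(t_N)x_0-Y(t_N)\|\le\|x_0-Y(0)\|+\int_0^{t_N}\|g\|+\eta.$$

*Proof* Extend $\Gamma$ to a maximal monotone $A$ and take its Yosida approximation $T=(I-J_\mu)/\mu$. The resolvent of $T$ with parameter $r$ is $(\mu I+rJ_{r+\mu})/(r+\mu)$. It is nonexpansive and tends pointwise to $J_r$ as $\mu\to0$. This gives the first estimate for small $\mu$.

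Since $Tx\in A(x-\mu Tx)$, each $(y,v)\in\Gamma$ satisfies

$$\langle Tx-v,x-y\rangle\ge\mu\langle Tx-v,Tx\rangle\ge-\tfrac\mu4\|v\|^2.$$

Therefore $Z(t)=\tilde S(t)x_0$ satisfies

$$\tfrac12\tfrac{d}{dt}\|Z-Y\|^2\le\|g\|\,\|Z-Y\|+\tfrac\mu4\|g-Y'\|^2.$$

Lemma 2.3 gives the second estimate for small $\mu$. $\square$

## 3 Upper error bounds for Algorithm P

We begin with an estimate for arbitrary points of the graph. The identity in its proof is the two-point case of the transportation formula of Burachik, Sagastizábal and Svaiter [18].

**Lemma 3.1** *Let $A$ be maximal monotone and $q_k\in Au_k$ for $0\le k\le n$. Let $h_1,\dots,h_n>0$ have sum $\tau$. Then*

$$\|u_n-S(\tau)u_0\|\le\sum_{k=1}^n\int_0^1\big\|u_k-u_{k-1}+h_k\big((1-\theta)q_{k-1}+\theta q_k\big)\big\|\,d\theta+\Big(\frac13\sum_{k=1}^nh_k\langle q_k-q_{k-1},u_k-u_{k-1}\rangle\Big)^{1/2}.$$

*Proof* Divide $[0,\tau]$ into consecutive intervals of lengths $h_k$. At relative position $\theta$ in the $k$th interval, set

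$$U=(1-\theta)u_{k-1}+\theta u_k,\qquad V=(1-\theta)q_{k-1}+\theta q_k.$$

For $q\in Ay$ we have

$$\langle V-q,U-y\rangle=(1-\theta)\langle q_{k-1}-q,u_{k-1}-y\rangle+\theta\langle q_k-q,u_k-y\rangle-\theta(1-\theta)\langle q_k-q_{k-1},u_k-u_{k-1}\rangle,$$

and the first two terms are nonnegative. Take $y=Y(t)=S(t)u_0$ and $q=-Y'(t)$. This yields

$$\tfrac12\tfrac d{dt}\|U-Y\|^2\le\|U'+V\|\,\|U-Y\|+\theta(1-\theta)\langle q_k-q_{k-1},u_k-u_{k-1}\rangle.$$

Now apply Lemma 2.3. $\square$

**Theorem 3.2** *Let $A$ be maximal monotone, for example the operator of an MEP satisfying Condition 1.1, and let $x_0\in\overline{\operatorname{dom}A}$. For arbitrary positive step sizes,*

$$e_N\le2r_0\|v_0\|+\frac12\sum_{n=1}^{N-1}r_n\|v_n-v_{n-1}\|+\Big(\frac13\sum_{n=1}^{N-1}r_n^2\langle v_n,v_{n-1}-v_n\rangle\Big)^{1/2}\tag{3.1}$$

*and*

$$e_N\le9\sum_{n<N}\|v_n\|(\sigma_{n+1}-\sigma_n)=9\sum_{n<N}\frac{r_n}{\sigma_n+\sigma_{n+1}}\|x_{n+1}-x_n\|.\tag{3.2}$$

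*Proof* By (2.3), $\|S(r_0)x_0-x_1\|\le2r_0\|v_0\|$. Apply Lemma 3.1 with $u_k=x_{k+1}$, $q_k=v_k$ and $h_k=r_k$. The integrand equals $(1-\theta)r_k\|v_k-v_{k-1}\|$. Since $S$ is nonexpansive, (3.1) follows.

Using (2.1), the inequality $\frac12+\frac1{\sqrt6}<1$ and the Cauchy–Schwarz inequality, we deduce

$$e_N\le2r_0\|v_0\|+\sum_{n=1}^{N-1}r_n\big(\|v_{n-1}\|^2-\|v_n\|^2\big)^{1/2}\le\|v_0\|\Big(2r_0+\sqrt{\sigma_N^2-r_0^2}\Big)\le\sqrt5\,\|v_0\|\sigma_N.\tag{3.3}$$

Set $k_0=0$. While $k_i<N$, let $k_{i+1}$ be the first $n>k_i$ with $\|v_n\|\le\|v_{k_i}\|/2$, or $N$ if there is none. Applying (3.3) to each block and using nonexpansiveness gives

$$e_N\le\sqrt5\sum_i\|v_{k_i}\|\,\sigma_{k_{i+1}}.$$

Let $n(s)$ be the number of indices $n<N$ with $\|v_n\|>s$. The intervals $(\|v_{k_i}\|/4,\|v_{k_i}\|/2)$ are disjoint, and $n(s)\ge k_{i+1}$ on the $i$th one. Hence

$$\sum_{n<N}\|v_n\|(\sigma_{n+1}-\sigma_n)=\int_0^\infty\sigma_{n(s)}\,ds\ge\frac14\sum_i\|v_{k_i}\|\,\sigma_{k_{i+1}}.$$

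Since $4\sqrt5<9$, this proves (3.2). $\square$

## 4 Lower error bounds for Algorithm P

**Theorem 4.1** *For each $\Lambda$ there is $c(\Lambda)>0$ with the following property. Let $r_0,\dots,r_{N-1}$ satisfy (C), and let $w_0\ge\dots\ge w_{N-1}>0$. Then there are a Lipschitz monotone mapping $T:\ell^2\to\ell^2$ having a zero and a point $x_0$ for which Algorithm P satisfies*

$$\|x_{n+1}-x_n\|\le r_nw_n\quad(n<N),\qquad e_N\ge c(\Lambda)\,\mathcal E(w).$$

The construction assigns to each relevant scale an oscillating mode, which the algorithm damps and the exact oscillation preserves. Independent modes would produce orthogonal errors. To make the errors add, we use a comparison curve whose weight passes from the fast modes to the slow ones. Extra decelerating coordinates, called clocks, make the resulting data monotone.

*Proof* Rescaling time, we may assume $r_0=1$. Replacing $T$ by $aT(\cdot/a)$ and $x_0$ by $ax_0$ multiplies all speeds and errors by $a>0$. It is therefore enough to bound the speeds by an absolute multiple of $w_n$.

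The letter $C$ denotes absolute constants. We shall choose, in this order, a large absolute constant $L$, a small absolute constant $\kappa\le1/2$, and a large integer $q_0$ depending only on $\Lambda$. The constants $C$ do not depend on these choices.

Put $w(s)=w_n$ on $[\sigma_n,\sigma_{n+1})$ and $w(s)=0$ for $s\ge\sigma_N$. With $E_q=2^qw(2^{q+3})$,

$$\mathcal E(w)=\int_0^\infty w(s)\,ds\le2^{q_0+3}w_0+8\sum_{q\ge q_0}E_q.$$

Thus one of the following two cases occurs.

**Case 1.** Suppose $2^{q_0+3}w_0\ge\mathcal E(w)/2$. On $\mathbb R^2\subset\ell^2$, let $\Gamma$ be the graph of the subdifferential of $u\mapsto w_0\max\{0,u_1,2u_1-u_2\}$, and let $x_0=(w_0,0)$. Then $x_n=0$ for $n\ge1$.

The flow equals $w_0(1-2t,t)$ on $[0,\frac13]$, then $w_0(\frac23-t,\frac13)$ on $[\frac13,\frac23]$, and then remains at $(0,w_0/3)$. The error is $w_0/3$. Lemma 2.4, with $g=0$ and small $\eta$, settles this case.

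**Case 2.** Suppose $\sum_{q\ge q_0}E_q\ge\mathcal E(w)/16$. We proceed in five steps.

*Step 1. Choice of scales.* Group the finitely many $q\ge q_0$ with $E_q>0$ according to the interval $(2^{-l-1},2^{-l}]$ containing $w(2^{q+3})$. Keep the largest index of each group. This retains at least a quarter of the sum of the $E_q$.

Of these indices keep every fourth one, starting so that again at least a quarter is retained. Call the resulting sum $E'$. Finally discard the indices with $E_q<q^{-5/4}E'$. For large $q_0$, this loses at most $E'/2$.

Let $q_1<\dots<q_M$ be the remaining indices. Their terms sum to at least $\mathcal E(w)/512$. Rescale $w$ so that this sum is $1$, and put

$$\varepsilon_j=E_{q_j},\qquad\lambda_j=2^{q_j},\qquad\nu_j=\frac{\varepsilon_j}{\lambda_j}=w(8\lambda_j),\qquad\Delta_j=\frac{\lambda_j}{\varepsilon_j^2},\qquad\rho_j=\kappa\varepsilon_j^2\lambda_j.$$

Then $\mathcal E(w)\le512$, $8\lambda_j<\sigma_N$, and

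$$\sum_j\varepsilon_j=1,\qquad\varepsilon_j\ge q_j^{-5/4},\qquad\lambda_{j+1}\ge16\lambda_j,\qquad\nu_{j+1}\le\nu_j/8,$$

$$\nu_j\Delta_j=1/\varepsilon_j\ge1,\qquad\rho_j\le\Delta_j/2,\qquad\rho_j/\Delta_j\le\rho_j\nu_j\le\kappa\varepsilon_j.\tag{4.1}$$

For large $q_0$ we claim that

$$\sigma_n\le8\lambda_j\quad\Longrightarrow\quad r_n\le\rho_j.\tag{4.2}$$

Note that $\rho_j\ge\kappa q_j^{-5/2}\lambda_j$, so the claim holds if $r_n\le\sqrt{\lambda_j}$. Otherwise $\log\sigma_{n+1}\ge q_j/3$, and (C) gives $r_n\le27\Lambda q_j^{-3}(8\lambda_j+r_n)$. For large $q_0$ this implies $r_n\le432\Lambda q_j^{-3}\lambda_j\le\rho_j$.

Let $s_j$ be the first grid time $t_n$ with $\sigma_n\ge\lambda_j$. At that time $\sigma_n\le2\lambda_j$. As long as $t_n\le s_j+6\Delta_j$, induction using (4.2) gives $\sigma_n^2\le4\lambda_j^2+6\rho_j\Delta_j\le9\lambda_j^2$. Consequently,

$$t_n\le s_j+6\Delta_j\quad\Longrightarrow\quad\sigma_n\le3\lambda_j,\quad r_n\le\rho_j,\quad w_n\ge\nu_j.\tag{4.3}$$

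In particular, $s_{j+1}>s_j+6\Delta_j$ and $t_{N-1}>s_M+6\Delta_M$. Define

$$W_j=[s_j,s_j+5\Delta_j],\qquad P_j=[s_j+2\Delta_j,s_j+3\Delta_j],\qquad I_n=[t_n,t_{n+1}].$$

The windows $W_j$ are disjoint, and any $I_n$ that meets $P_j$ lies in $W_j$.

*Step 2. Modes, weights and clocks.* For $1\le m\le M+1$, let $H_m$ be a copy of the complex $L^2$ space of the standard Gaussian measure on $\mathbb R$, regarded as a real Hilbert space. Denote its variable by $\omega$. We work in

$$H=\mathbb R^M\oplus H_1\oplus\dots\oplus H_{M+1}\cong\ell^2.$$

Set $\Omega_m=100/\lambda_m$ for $m\le M$, and $\Omega_{M+1}=\varepsilon_{M+1}=0$. Let $B$ act on $H_m$ as multiplication by $\mathrm i\Omega_m\omega$. Then $\langle By,y\rangle=0$ on the domain of $B$, which contains the following elements of $H_m$:

$$\psi_m(t)=e^{-\mathrm i\Omega_m\omega t},\qquad\xi_{m,n}=\prod_{k<n}(1+\mathrm i\Omega_m\omega r_k)^{-1}.$$

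They satisfy

$$\psi_m'=-B\psi_m,\qquad\langle\psi_m(s),\psi_m(t)\rangle=e^{-\Omega_m^2(s-t)^2/2},$$

$$\xi_{m,n}-\xi_{m,n+1}=r_nB\xi_{m,n+1},\qquad\|\xi_{m,n}\|\le1,\qquad\|B\xi_{m,n}\|\le\Omega_m.\tag{4.4}$$

In particular, $\langle\xi_{m,n},\xi_{m,n+1}\rangle=\|\xi_{m,n+1}\|^2\ge0$. If $t_n\ge s_j$, then $\sigma_n\Omega_j\ge100$, so

$$\|\xi_{j,n}\|^2\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{d\omega}{1+10^4\omega^2}<\frac1{64}.\tag{4.5}$$

For $1\le j\le M+1$, define a probability vector $(p^j_m)_{m=1}^{M+1}$ by

$$p^j_m=0\ \ (m<j),\qquad p^j_m=\tfrac14(\varepsilon_m+4^{j-m})\ \ (m>j),\qquad p^j_j=1-\sum_{m>j}p^j_m\ge\tfrac23.$$

For $m>j$ we have $p^j_m\le p^{j+1}_m\le16p^j_m$.

Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,2]$ and to $\pi/2$ on $[3,\infty)$. Put $\vartheta_j(t)=\vartheta((t-s_j)/\Delta_j)$. Between the end of $P_{j-1}$ and the beginning of $P_{j+1}$, starting from $0$ if $j=1$ and ending at $t_N$ if $j=M$, define

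$$\zeta_m=\big(p^j_m\cos^2\vartheta_j+p^{j+1}_m\sin^2\vartheta_j\big)^{1/2},\qquad a_m=\begin{cases}0,&m<j,\\ \varepsilon_j(p^j_j)^{-1/2}\cos\vartheta_j,&m=j,\\ \varepsilon_m/\zeta_m,&m>j.\end{cases}$$

These definitions agree on overlaps. They give smooth functions that are locally constant outside $\bigcup_jP_j$. We have $\sum_m\zeta_m^2=1$, and each $a_m$ is nonnegative and nonincreasing. On $W_j$,

$$\zeta_m=0\ \ (m<j),\qquad\zeta_m'\ge0\ \ (m>j),\qquad(a_m\zeta_m)'=0\ \ (m\ne j),\qquad a_j\zeta_j=\varepsilon_j\cos^2\vartheta_j.\tag{4.6}$$

For $m\ge j$ we have $p^j_m\ge\frac14\max\{\varepsilon_m,4^{j-m}\}$. Hence $a_m^2\le4\varepsilon_m$ and $a_m(s_j)\Omega_m\le200\cdot4^{j-m}\nu_j$. It follows that

$$\sum_ma_m(t)^2\le4,\qquad\sum_ma_m(s_j)^2\Omega_m^2\le C\nu_j^2.\tag{4.7}$$

Since the ratios $p^{j+1}_m/p^j_m$ for $m>j$ lie in $[1,16]$, differentiation gives, on $W_j$ and for $k=1,2$,

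$$|a_m^{(k)}|\le Ca_m(s_j)\Delta_j^{-k},\qquad\Big(\sum_m|\zeta_m^{(k)}|^2\Big)^{1/2}\le C\Delta_j^{-k}.\tag{4.8}$$

Define the clocks $\chi=(\chi_1,\dots,\chi_M)\in\mathbb R^M$ as follows. Let $\chi_j(0)=0$. Let $\chi_j'$ equal $L\nu_j$ before $W_j$, decrease linearly to $0$ across $W_j$, and vanish afterwards. Finally put

$$\beta_j=\frac{\varepsilon_j}7\big|(\cos^2\vartheta_j)'\big|+\frac{\varepsilon_j}{14\Delta_j}\mathbf 1_{W_j},\qquad\beta=\sum_j\beta_j.$$

Then $\int\beta=\frac17+\frac5{14}=\frac12$.

*Step 3. The data and their speeds.* Set

$$y_n=\sum_ma_m(t_n)\xi_{m,n},\qquad x_n=\chi(t_n)+y_n,$$

$$z(t)=\sum_m\zeta_m(t)\psi_m(t),\qquad Y(t)=\chi(t)+16z(t),\qquad g(t)=\beta(t)z(t).$$

Thus $\|y_n\|\le2$ and $\|z(t)\|=1$. Write $[f]_n$ for the mean of a function $f$ over $I_n$. By (4.4),

$$v_n=-[\chi']_n+By_{n+1}+b_n,\qquad b_n=-\sum_m[a_m']_n\xi_{m,n}.\tag{4.9}$$

Similarly,

$$-Y'+g=-\chi'+B(16z)+b(t),\qquad b(t)=\beta z-16\sum_m\zeta_m'\psi_m.\tag{4.10}$$

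Given $n$, let $j$ be the least index with $t_n<s_j+5\Delta_j$. If there is none, then $v_n=0$. In particular, $v_{N-1}=0$. Otherwise (4.1), (4.3), (4.7) and (4.8) give

$$\|By_{n+1}\|+\|b_n\|\le C\nu_j+C/\Delta_j\le C\nu_j.\tag{4.11}$$

The first $j-1$ clocks have stopped, so $\|[\chi']_n\|\le2L\nu_j$. By (4.3),

$$\|v_n\|\le(C+2L)w_n.\tag{4.12}$$

Let $\Gamma$ consist of the *discrete points* $(x_{n+1},v_n)$, $n<N$, and the *continuous points* $(Y(t),-Y'(t)+g(t))$, $0\le t\le t_N$. Give these points the *labels* $t_{n+1}$ and $t$, respectively.

*Step 4. The set $\Gamma$ is monotone.* By (4.9) and (4.10), a point of $\Gamma$ with label $\tau$ has the form

$$(\chi(\tau)+y,\ -u+By+b),\qquad u\in\mathbb R^M.$$

Split $b=\sum_jb^j$ as follows. For a discrete point, $b^j=b$ if $I_n$ meets $P_j$. For a continuous point, $b^j=b$ if $t\in W_j$. In all other cases $b^j=0$.

Take a second point, marked by a star. Since $B$ is skew, the inner product in the monotonicity inequality equals $\sum_j(\Phi_j+\Psi_j)$, where

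$$\Phi_j=(u_j-u_j^*)\big(\chi_j(\tau^*)-\chi_j(\tau)\big),\qquad\Psi_j=\langle b^j-b^{j*},y-y^*\rangle.$$

We prove that $\Phi_j+\Psi_j\ge0$ for each $j$. Fix $j$ and drop it from $\varepsilon,\nu,\Delta,\rho,s,\Phi,\Psi$.

For a continuous point, $u_j=\chi_j'(t)$. For a discrete point, $u_j=\chi_j'(\tau^\circ)$ with $\tau^\circ\in I_n$, and $\tau^\circ$ is the midpoint if $I_n\subset W_j$. Since $\chi_j$ is concave and nondecreasing, $\Phi\ge0$ except possibly for a mixed pair with $\tau^\circ<t<t_{n+1}$.

In that case, $\Phi<0$ requires both $\chi_j'(t)<L\nu$ and $\chi_j(t)<\chi_j(t_{n+1})$, so $t\in W_j$. Then $r_n\le\rho$ and $|\Phi|\le L^2\nu^2\rho^2/\Delta$. Taking $\kappa\le1/(2L)$, we obtain for every mixed pair

$$\Phi\ge-\frac{\varepsilon}{4\Delta}\mathbf 1_{W_j}(t).\tag{4.13}$$

Call a point *active* if its label lies in $[s+2\Delta,s+\frac72\Delta]$. A point that is not active has $b^j=0$ if it is discrete, and $b^j=\beta_jz$ if it is continuous.

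**(a) Neither point is active.** For two discrete points, $\Psi=0$. For two continuous points,

$$\Psi=16\big(\beta_j(t)+\beta_j(t^*)\big)\big(1-\langle z(t),z(t^*)\rangle\big)\ge0.$$

For a mixed pair,

$$\Psi=\beta_j(t)\big(16-\langle z(t),y_{n+1}\rangle\big)\ge14\beta_j(t),$$

which compensates for (4.13).

**(b) One point is active and the labels differ by more than $\Delta$.** Let $\tau$ be the active label. We have $\chi_j'\ge L\nu/10$ on $[\tau-\Delta,\tau+\Delta]$, so the two clock positions differ by at least $L\nu\Delta/10$.

By (4.1) and (4.3), the arguments at which $\chi_j'$ gives $u_j$ and $u_j^*$ are separated by one of the intervals $[\tau,\tau+\Delta/2]$ and $[\tau-\Delta,\tau-\Delta/2]$. Hence $|u_j-u_j^*|\ge L\nu/10$, and

$$\Phi\ge\frac{L^2\nu^2\Delta}{100}\ge\frac{L^2}{100\Delta}.$$

Every point has $\|b^j\|\le C/\Delta$ and $\|y\|\le16$. Thus $|\Psi|\le C/\Delta$, and a large $L$ suffices.

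In the remaining cases both labels lie in $[s+\Delta,s+\frac92\Delta]$. The steps involved lie in $W_j$, and $b^j=b$. Between the labels $\chi_j'\ge L\nu/10$, and in $W_j$ we have $\chi_j''=-L\nu/(5\Delta)$.

**(c) Two nearby discrete points, $n<k$.** Put $h=t_{k+1}-t_{n+1}$ and $h'=t_{k+1}-t_n$. The midpoints of $I_n$ and $I_k$ are at least $h'/2$ apart, so

$$\Phi\ge\frac{L^2\nu^2hh'}{100\Delta}.$$

By (4.11), $\|y_{n+1}-y_{k+1}\|\le C\nu h$. By (4.4), (4.7) and (4.8),

$$\|b_n-b_k\|\le\frac{Ch'}{\Delta^2}+\frac{C\nu h'}\Delta\le\frac{C\nu h'}\Delta.$$

Thus $|\Psi|\le C\nu^2hh'/\Delta$, and a large $L$ suffices.

**(d) Two nearby continuous points.** Put $h=|t-t^*|$. Then

$$\Phi\ge\frac{L^2\nu^2h^2}{50\Delta}\ge\frac{L^2h^2}{50\Delta^3}.$$

The terms containing $\beta$ contribute nonnegatively to $\Psi$, as in (a). With $\Theta_m=e^{-\Omega_m^2h^2/2}$, the rest of $\Psi$ is $-256$ times

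$$\sum_m\Theta_m\big(\zeta_m'(t)-\zeta_m'(t^*)\big)\big(\zeta_m(t)-\zeta_m(t^*)\big)+\sum_m(1-\Theta_m)\big((\zeta_m'\zeta_m)(t)+(\zeta_m'\zeta_m)(t^*)\big).$$

The first sum is at most $Ch^2/\Delta^3$ by (4.8). For $m>j$ we have $1-\Theta_m\le1-\Theta_j$. Hence (4.6) gives, at both times,

$$\sum_m(1-\Theta_m)\zeta_m'\zeta_m\le(1-\Theta_j)\sum_m\zeta_m'\zeta_m=0.$$

Therefore $\Psi\ge-Ch^2/\Delta^3$, and a large $L$ suffices.

**(e) A nearby mixed pair.** Put $h=|t-t_{n+1}|$. Since $\sum_m\zeta_m'\zeta_m=0$,

$$\Psi=\langle b_n,y_{n+1}\rangle+\beta_j(t)\big(16-\langle z(t),y_{n+1}\rangle\big)+16R,$$

where

$$R=\sum_m\Big(\zeta_m'(t)a_m(t_{n+1})\langle\psi_m(t),\xi_{m,n+1}\rangle+\zeta_m(t)[a_m']_n\langle\psi_m(t),\xi_{m,n}\rangle\Big).$$

The first term of $\Psi$ is nonnegative, and the second is at least $14\beta_j(t)$.

In $R$, replace successively $a_m(t_{n+1})$ by $a_m(t)$, then $[a_m']_n$ by $a_m'(t)$, and then $\xi_{m,n}$ by $\xi_{m,n+1}$. By (4.4), (4.7), (4.8) and the Cauchy–Schwarz inequality, these replacements change $R$ by at most

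$$\frac{Ch}{\Delta^2},\qquad\frac{C(h+\rho)}{\Delta^2},\qquad\frac{C\rho\nu}\Delta,$$

respectively. By (4.5) and (4.6), the resulting expression is

$$\sum_m(a_m\zeta_m)'(t)\langle\psi_m(t),\xi_{m,n+1}\rangle\ge-\frac\varepsilon8\big|(\cos^2\vartheta_j)'(t)\big|.$$

Since $14\beta_j=2\varepsilon|(\cos^2\vartheta_j)'|+\varepsilon/\Delta$ on $W_j$, we conclude from (4.1) that

$$\Delta\Psi\ge\varepsilon-C\kappa\varepsilon-Ch/\Delta.\tag{4.14}$$

If $h<\rho$, then $h/\Delta\le\kappa\varepsilon$. For small $\kappa$, (4.13) and (4.14) give $\Phi+\Psi\ge0$.

If $h\ge\rho$, the midpoint of $I_n$ lies on the same side of $t$ as $t_{n+1}$, at distance at least $h/2$. Thus $\Phi\ge L^2\nu^2h^2/(100\Delta)$. For small $\kappa$,

$$\Delta(\Phi+\Psi)\ge\frac{L^2}{100\varepsilon^2}\Big(\frac h\Delta\Big)^2-C\,\frac h\Delta+\frac\varepsilon2.$$

As $\varepsilon\le1$, this quadratic is nonnegative once $L^2\ge50C^2$. Hence $\Gamma$ is monotone.

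*Step 5. The error.* Initially $\xi_{m,0}=\psi_m(0)$, so $\langle y_0,z(0)\rangle=\sum_m\varepsilon_m=1$. Therefore

$$\|x_0-Y(0)\|^2\le4-32+256=228<15.1^2.$$

At the final time $y_N=0$, so $\|x_N-Y(t_N)\|=16$. Also $(x_N,0)\in\Gamma$. Lemma 2.4 supplies a Lipschitz monotone $T$ with a zero such that

$$\|\tilde x_N-\tilde S(t_N)x_0\|\ge16-15.1-\tfrac12-2\eta.$$

For small $\eta$, this is at least $\frac13\ge\mathcal E(w)/1536$. Since every $w_n$ is positive, (4.12) shows that for small $\eta$ the speeds of $(\tilde x_n)$ are at most $(C+2L+1)w_n$. A final rescaling completes the proof. $\square$

## 5 Deduced results and some remarks

Theorems 3.2 and 4.1 together give (1.3). We now determine how well the sum of squared increments controls the error. Write

$$Q_N=\Big(\sum_{n<N}\|x_{n+1}-x_n\|^2\Big)^{1/2}.$$

**Theorem 5.1** *Under the hypotheses of Theorem 3.2,*

$$e_N\le9\Big(1+\frac12\log\frac{\sigma_N}{r_0}\Big)^{1/2}Q_N.$$

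*If the steps satisfy (C), there are a solvable Lipschitz monotone equation in $\ell^2$ and an initial point such that*

$$e_N\ge c'(\Lambda)\Big(1+\log\frac{\sigma_N}{r_0}\Big)^{1/2}Q_N>0,$$

*where $c'(\Lambda)>0$ depends only on $\Lambda$. In particular, for $N\ge2$ equal steps, the least $C_N$ such that $e_N\le C_NQ_N$ for all problems has exact order $\sqrt{\log N}$.*

*Proof* For $n\ge1$,

$$\frac{r_n^2}{(\sigma_n+\sigma_{n+1})^2}=\frac{\sigma_{n+1}-\sigma_n}{\sigma_{n+1}+\sigma_n}\le\frac12\log\frac{\sigma_{n+1}}{\sigma_n}.$$

The upper bound follows from (3.2) and the Cauchy–Schwarz inequality.

For the lower bound, use Theorem 4.1 with $w_n=1/\sigma_{n+1}$, and put $G=\sum_{n<N}r_n^2/\sigma_{n+1}^2$. Then $Q_N^2\le G$ and $\mathcal E(w)\ge G/2$. Hence $e_N\ge\frac12c(\Lambda)\sqrt G\,Q_N$. Moreover $Q_N>0$, because $e_N>0$.

By (C), either $r_n\le\sigma_{n+1}/2$ or $\log(\sigma_{n+1}/r_0)\le(2\Lambda)^{1/3}$. In both cases $\sigma_{n+1}/\sigma_n$ is bounded in terms of $\Lambda$ for $n\ge1$. Thus $r_n^2/\sigma_{n+1}^2=1-\sigma_n^2/\sigma_{n+1}^2$ is at least $c''(\Lambda)\log(\sigma_{n+1}/\sigma_n)$. Summing gives $G\ge1+c''(\Lambda)\log(\sigma_N/r_0)$. $\square$

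For equal steps, the logarithm does not occur for linear equations.

**Theorem 5.2** *If $A=T$ is a bounded linear monotone operator on $H$ and the step size is constant, then $e_N\le5Q_N$.*

*Proof* We may take the step size to be $1$. Put $J=(I+T)^{-1}$ and

$$G=\int_0^1(1+t)S(t)\,dt-S(1),\qquad\|G\|\le\tfrac52.$$

Integration by parts gives $GT^2=I+T-S(1)(I+T)^2$. Multiplying by $J^2$, we obtain $G(I-J)^2=J-S(1)$. All these operators commute, so

$$J^N-S(N)=\sum_{n<N}(I-J)J^{\lceil n/2\rceil}\,S(N-1-n)G\,(I-J)J^{\lfloor n/2\rfloor}.$$

The adjoint $J^*$ is the resolvent of the monotone operator $T^*$. Its firm nonexpansiveness gives $\sum_k\|(I-J^*)J^{*k}y\|^2\le\|y\|^2$. Each value of $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ occurs at most twice. Hence

$$|\langle(J^N-S(N))x_0,y\rangle|\le\tfrac52\cdot\sqrt2\,Q_N\cdot\sqrt2\,\|y\|.\qquad\square$$

Theorem 4.1 needs some restriction on the steps. For $r_n=2^n$ and $w_n=2^{-n}$ we have $\mathcal E(w)\ge N/2$, but the error is of smaller order.

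**Theorem 5.3** *Under the hypotheses of Theorem 3.2, let $N\ge2$, $r_n=2^n$ and $\|x_{n+1}-x_n\|\le1$ for $n<N$. Then $e_N\le CN/\sqrt{\log N}$, with $C$ absolute.*

*Proof* Put $D_n=x_{n+1}-x_n$. For $\theta\in[0,1]$ and $n<N$, set

$$y_n(\theta)=S(t_n+\theta r_n)x_0,\qquad f_n(\theta)=y_n(\theta)-x_n,\qquad\bar f_n=\int_0^1f_n(\theta)\,d\theta.$$

Repeated use of (2.3) gives

$$\|f_n(\theta)\|\le2n+3,\qquad e_N\le\|f_n(\theta)\|+2(N-n).\tag{5.1}$$

We may therefore assume that $N$ is large. Put $M=\lfloor\sqrt N\rfloor$ and $m=N-M-1$. Consider integers $h,n$ with $2\log_2N\le h\le M$ and $M\le n<m$.

Apply (2.2) on $[t_n,t_{n+1}]$ with the pair $(x_{n-h+1},v_{n-h})$. By (5.1),

$$\langle D_{n-h},\bar f_n+x_n-x_{n-h+1}\rangle\ge-C2^{-h}N^2,$$

and so

$$\langle\bar f_n,D_{n-h}\rangle\ge-CM.\tag{5.2}$$

Next apply (2.2) between the times defining $y_n(\theta)$ and $y_{n+1}(\theta)$, with the pair $(x_{n+h+1},v_{n+h})$. This gives

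$$\begin{aligned}\|y_{n+1}(\theta)-x_{n+h+1}\|^2&\le\|y_n(\theta)-x_{n+h+1}\|^2+C2^{-h}N\\&\le\|y_n(\theta)-x_{n+h}\|^2-2\langle f_n(\theta),D_{n+h}\rangle+CM.\end{aligned}$$

Sum over $n$, integrate over $\theta$, and use (5.1) and (5.2). We obtain

$$G:=\int_0^1\|f_m(\theta)\|^2d\theta\le CNM+2\sum_{n=M}^{m-1}\langle\bar f_n,D_{n-h}-D_{n+h}\rangle.\tag{5.3}$$

The partial sums of $\sum_h\sin(hx)/h$ are uniformly bounded. Extend $D_n$ by zero to all integers. Parseval's identity then gives

$$\sum_n\Big\|\sum_h\frac{D_{n-h}-D_{n+h}}h\Big\|^2\le C\sum_n\|D_n\|^2\le CN,$$

where $h$ runs over the range above. Also $\sum_n\|\bar f_n\|^2\le CN^3$ and $\sum_h1/h\ge\frac14\log N$.

Divide (5.3) by $h$, sum over $h$ and apply the Cauchy–Schwarz inequality. This yields $G\le CN^{3/2}+CN^2/\log N$. By (5.1), $e_N\le\sqrt G+2(M+1)$. $\square$

**Remark 5.4** (1) For a constant step size, (1.3) says that the worst error is governed by the Lorentz $\ell^{2,1}$ norm

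$$\sum_{n<N}\frac{\|x_{n+1}-x_n\|}{\sqrt{n+1}}.$$

For bounded linear equations the $\ell^2$ norm suffices, by Theorem 5.2. For minimization problems even the $\ell^\infty$ norm suffices: the known first-order estimates [12, 13], applied from $x_1$, give $e_N\le C\|x_1-x_0\|$.

(2) For a constant step size $r$, (3.1) and (2.1) give

$$e_N\le r\Big(3\|v_0\|+\frac12\sum_{n=1}^{N-1}\|v_n-v_{n-1}\|\Big).$$

This computable bound is of first order when the discrete velocities have bounded size and variation. It requires neither smoothness nor angle-boundedness of $A$. The factor $\frac12$ cannot be lowered. Take multiplication by $\mathrm i$ on $\mathbb C$, $x_0=1$ and $N=\lceil r^{-3/2}\rceil$. Then $e_N\ge1-(1+r^2)^{-N/2}\sim\frac12Nr^2$ as $r\to0$, while $\|v_0\|\le1$ and $\|v_n-v_{n-1}\|\le r$.

(3) Under (C), Theorem 4.1 shows that (3.2) is optimal up to a constant among error bounds that are nondecreasing functions of the increment lengths, at every positive sequence of lengths that can occur. Other bounds, such as (3.1), can be smaller on particular runs.

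(4) Lemma 3.1 also applies to the graph points $(u_n,(x_n-u_n)/r_n)$ produced by the anchored and relaxed algorithms of [4]. We have proved optimality only for Algorithm P. We have not determined the worst case in a fixed finite dimension, or for steps that violate (C).
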